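\documentclass[]{IEEEtran}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\allowdisplaybreaks
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}_\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LDP}{{\rm LDP}_\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Sample Complexity for Scalar and Vector Parameter
Estimation Under Quantum Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many copies of a quantum state are needed to estimate its
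parameters when each copy first passes through an $\epsilon$-locally
differentially private channel. All results hold for every $\epsilon>0$.
For a scalar parameter of a qubit, or of a pure state in any dimension
$d$, we find the optimal sample complexity exactly. For a scalar
parameter of an arbitrary qudit, we find it within a factor of $20$. We
then treat any number of parameters with a single fermionic channel that
depends only on $d$ and $\epsilon$. Up to an additive term independent
of the accuracy, this channel is optimal within a factor of $6$ for every
pure-state model and within $\mathcal{O}(r)$ for every model of rank $r$.
No model-independent channel improves the order $r$. The same channel
shows that locally private tomography of rank-$r$ states to trace-norm
error $\delta$ takes $\Theta(rd\,\delta^{-2}(1+r/\sinh^2(\epsilon/2)))$
copies. For $\epsilon\leq1$, channels with classical output need
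$\Omega(d)$ times as many.
\end{abstract}

\section{Introduction}
Differential privacy~\cite{dwork} limits how strongly one record can
influence released data. In the local model, each record is randomized
before it is collected~\cite{djw}. The resulting loss of Fisher
information has been studied extensively for classical
data~\cite{barnes,duchiruan,steinberger}. On large alphabets the choice of
mechanism matters: randomized response degrades with the alphabet size,
whereas unary encoding estimates each frequency with a variance that does
not~\cite{rappor,oue}.

Quantum local differential privacy~\cite{hirche,angrisani} imposes the
same constraint on every measurement of a channel's output.
Farokhi~\cite{farokhi} asked how many copies the best private channel needs
to estimate a scalar parameter with variance $\alpha$. For a qubit with
Bloch vector $\omega$ and derivative $\dot\omega$ satisfying
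$\langle\omega,\dot\omega\rangle\neq0$, Theorem~1 of~\cite{farokhi} places
this number between
\begin{align}\label{eq:old}
\frac{c_1}{\alpha(e^\epsilon-1)^2}\quad\mbox{and}\quad
\frac{(e^\epsilon+1)^2}{\alpha(e^\epsilon-1)^2\|\dot\omega\|_2^2},
\end{align}
where $c_1\leq1/(4\|\dot\omega\|_2^2)$ depends on the model. These bounds
separate exponentially as $\epsilon$ grows. For qudits, that paper obtains
$\mathcal{O}(d\alpha^{-1}\epsilon^{-2})$ from depolarizing noise, and it
leaves the case of several parameters open. Dimension-free scalar bounds
were later reported in~\cite{laif}; for pure states they are within a
factor of $2.62$ of each other. Exact values are known for the mixing
weight of two states~\cite{yh,warsi} and for one Pauli
coefficient~\cite{shi}. Private estimation of observables and private
classical shadows are treated in~\cite{nbl,shi}, tomography with the
related locally gentle measurements in~\cite{bjs}, and the advantage of
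quantum outputs for classical inputs in~\cite{yoshida}.

This paper replaces~\eqref{eq:old} by an equality that needs no assumption
on $\langle\omega,\dot\omega\rangle$ and also covers pure qudits
(Theorem~\ref{thm:exact}). It then extends the bounds to all dimensions and
any number of parameters (Theorem~\ref{thm:general}). The obstacle to this
extension is that a channel tuned to one parameter discards the others,
while depolarizing noise retains them all at a cost of order $d$. We avoid
both losses by hiding the input as one fermion among random background
fermions, so that privacy follows from the exclusion principle. One
collective measurement then estimates all parameters together. The same
protocol is optimal up to constants for tomography, with no unbiasedness
requirement (Theorem~\ref{thm:tomo}).

Several ingredients come from earlier work. The description of privacy
through eigenvalue ratios is used in~\cite{guan,bnl}. Our channel is a
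basis-free quantum version of optimized unary encoding~\cite{oue}, and
related fermionic maps appear, without privacy, as Grassmann
channels~\cite{grassmann}. Our measurement adapts the pretty good
measurement of~\cite{haah} and the unbiased estimator of~\cite{pstw25} to
the output of this channel. Direction-dependent error bounds such
as~\eqref{eq:relative} were developed for non-private tomography
in~\cite{pstw26}. Quantizing before randomized response is a classical
device; see, e.g.,~\cite{pensia}.

Section~\ref{sec:prelim} fixes notation and proves the lemmas on private
channels. Section~\ref{sec:results} contains the sample complexity
results, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Complexity Notation}
The symbols $\mathcal{O}$, $\Omega$, and $\Theta$ hide only numerical
constants in our results. For $\epsilon>0$, we set
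\begin{align*}
t=\frac{e^\epsilon-1}{e^\epsilon+1},\quad
q=\frac{1}{e^\epsilon+1},\quad
s=\frac{4e^\epsilon}{(e^\epsilon-1)^2}.
\end{align*}
Thus $2q=1-t$ and $s=t^{-2}-1=1/\sinh^2(\epsilon/2)$. The quantity $s$
behaves as $4\epsilon^{-2}$ for small $\epsilon$ and as $4e^{-\epsilon}$
for large $\epsilon$.

\subsection{Density Operators}
The input space $\H$ has dimension $d\geq2$. For matrices, $\|\cdot\|_1$,
$\|\cdot\|_2$, and $\|\cdot\|_\infty$ are the trace, Hilbert--Schmidt, and
operator norms. The projector onto a subspace $V$ is $P_V$.

A \emph{model} is a continuously differentiable family of states
$\rho_\lambda$ indexed by an open subset of $\mathbb{R}^p$. We fix a point
$\lambda_0$, and write $\rho$ for the state and $X_1,\dots,X_p$ for the
partial derivatives there. The $X_k$ are assumed linearly independent. Let
$r$ be the rank of $\rho$, $\Pi$ its support projector, and $\mu$ its
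smallest nonzero eigenvalue. For $v\in\ker\rho$, the function
$\langle v|\rho_\lambda|v\rangle$ is minimal at $\lambda_0$, so
\begin{align}\label{eq:kernel}
(I-\Pi)X_k(I-\Pi)=0.
\end{align}
Hence $\rho,X_1,\dots,X_p$ are supported on the span of the ranges of
$\Pi,X_1\Pi,\dots,X_p\Pi$, which has dimension at most $r(p+1)$. If
$\rho=|\psi\rangle\langle\psi|$, then
$X_k=|\psi\rangle\langle\phi_k|+|\phi_k\rangle\langle\psi|$ with
$\phi_k\perp\psi$.

The fermionic Fock space is $\mathcal{K}=\bigoplus_{k=0}^d\wedge^k\H$. For
an operator $B$ on $\H$, let
$\Gamma(B)(u_1\wedge\dots\wedge u_k)=Bu_1\wedge\dots\wedge Bu_k$. The map
$\Gamma$ is polynomial and respects products and adjoints. Let
$c(u)x=u\wedge x$, and let ${\rm d}\Gamma$ be the linear map with
${\rm d}\Gamma(|u\rangle\langle v|)=c(u)c(v)^\dag$. Every orthonormal basis
$(u_i)$ of $\H$ induces an orthonormal \emph{occupation basis}
$|b\rangle=\bigwedge_{i:b_i=1}u_i$, $b\in\{0,1\}^d$, of $\mathcal{K}$. In
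this basis,
\begin{align}\label{eq:occupation}
\langle b|{\rm d}\Gamma(B)|b\rangle=\textstyle\sum_iB_{ii}b_i.
\end{align}
If $B$ is diagonal, then so are ${\rm d}\Gamma(B)$ and $\Gamma(B)$, and the
latter has entries $\prod_iB_{ii}^{b_i}$.

\subsection{Quantum Fisher Information}
Let $L_k$ be Hermitian solutions of $X_k=(\rho L_k+L_k\rho)/2$. The quantum
Fisher information matrix is $J_{kl}=\tr(X_kL_l)$. We write $J_\E$ for the
same matrix of the model $\E(\rho_\lambda)$. An estimator $\hat\lambda$ is
\emph{locally unbiased} if
$\Ex_\lambda\hat\lambda=\lambda+o(\|\lambda-\lambda_0\|_2)$. We use three
standard facts~\cite{holevo,bc}.
\begin{itemize}
\item A locally unbiased estimator on $N$ copies has covariance at least
$J^{-1}/N$. None has finite variance if $J$ is singular. This is the
quantum Cram\'er--Rao bound.
\item The operators $Y_k=\sum_l(J^{-1})_{kl}L_l$ satisfy $\tr(\rho Y_k)=0$
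and
\begin{align}\label{eq:dual}
\tr(X_lY_k)=\delta_{kl},\quad\tr(\rho Y_k^2)=(J^{-1})_{kk}.
\end{align}
\item If $p=1$, then $J$ is the largest classical Fisher information of a
positive operator-valued measure (POVM), and the spectral measurement of
$Y_1$ attains it. Averaging $N$ outcomes and adding $\lambda_0$ gives a
locally unbiased estimator with variance $1/(NJ)$.
\end{itemize}
For $p=1$ and a qubit whose Bloch vector satisfies $\|\omega\|_2<1$, we
have~\cite{zhong}
\begin{align}\label{eq:bloch}
J=\|\dot\omega\|_2^2+\frac{\langle\omega,\dot\omega\rangle^2}{1-\|\omega\|_2^2}.
\end{align}
For a pure qubit, $\langle\omega,\dot\omega\rangle=0$ and
$J=\|\dot\omega\|_2^2$.

\subsection{Quantum Differential Privacy}
\begin{definition}[\cite{hirche,angrisani}]
A channel $\E$ from $\H$ to a finite-dimensional system belongs to $\LDP$
if $\E(\sigma)\preceq e^\epsilon\E(\sigma')$ for all states
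$\sigma,\sigma'$.
\end{definition}

In~\cite{farokhi}, the output space is $\H$ itself. Our lower bounds and
Theorem~\ref{thm:exact} hold with or without that restriction. Our other
upper bounds may use larger outputs. All lower bounds rest on the next
lemma.

\begin{lemma}\label{lem:converse}
Let $\E\in\LDP$, let $\{Q_y\}$ be a finite POVM on its output, and put
$M_y=\E^\dag(Q_y)$, discarding zero operators. Let $m_y$ be the smallest
eigenvalue of $M_y$ and $\tilde M_y=M_y-m_yI$. Then $m_y>0$, and the
following hold.
\begin{itemize}
\item[(a)] $\sum_y\tilde M_y^2/m_y\preceq(4/s)I$.
\item[(b)] The outcome distributions $\pi,\pi'$ of any two input states
satisfy $\sum_y(\pi_y'-\pi_y)^2/\pi_y\leq4/s$.
\item[(c)] Let $\dim V=2$ and $\mathcal{D}(B)=tB+q\tr(B)P_V$. There is a
POVM $\{M_y'\}$ on $V$ such that $\tr(M_yB)=\tr(M_y'\mathcal{D}(B))$ for
all $B$ supported on $V$.
\end{itemize}
\end{lemma}

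\begin{proof}
Privacy, applied to eigenvectors of $M_y$, gives
$m_yI\preceq M_y\preceq e^\epsilon m_yI$. Thus $m_y>0$, and summing over
$y$ gives $\sum_ym_y\geq e^{-\epsilon}$.

(a) We have $\tilde M_y^2/m_y\preceq(e^\epsilon-1)\tilde M_y$ and
$\sum_y\tilde M_y\preceq(1-e^{-\epsilon})I$. Moreover,
$(e^\epsilon-1)(1-e^{-\epsilon})=4/s$.

(b) The ratio $z=\pi'/\pi$ lies in $[e^{-\epsilon},e^\epsilon]$ and has
mean one under $\pi$. Expanding
$\Ex[(e^\epsilon-z)(z-e^{-\epsilon})]\geq0$ gives
$\Var z\leq e^\epsilon+e^{-\epsilon}-2=4/s$.

(c) The two eigenvalues of $P_VM_yP_V$ on $V$ have ratio at most
$e^\epsilon$, so the smaller is at least $q\tr(M_yP_V)$. Therefore
\begin{align*}
M_y'=t^{-1}\big(P_VM_yP_V-q\tr(M_yP_V)P_V\big)\succeq0.
\end{align*}
Since $1-2q=t$, these operators sum to $P_V$ and satisfy
$\tr M_y'=\tr(M_yP_V)$. Substitution gives the stated identity.
\end{proof}

\begin{definition}[Fermionic Channel]
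With $G=\frac12(1-q)^{d-1}\Gamma(e^{-\epsilon}I)$, let
\begin{align*}
\A(\sigma)=G^{1/2}\big(\tr(\sigma)I+(e^\epsilon-1){\rm d}\Gamma(\sigma)\big)G^{1/2}.
\end{align*}
\end{definition}

This channel performs the unary encoding of~\cite{oue} in every basis at
once, so the basis can be chosen after the release.

\begin{lemma}\label{lem:channel}
The map $\A$ is a channel in $\LDP$. For any orthonormal basis $(u_i)$,
measuring $\A(\sigma)$ in the occupation basis gives a string $b$ with the
following law. An index $i$ is drawn with probability
$\langle u_i|\sigma|u_i\rangle$. Given $i$, the bits are independent, $b_i$
has mean $1/2$, and all other bits have mean $q$.
\end{lemma}

\begin{proof}
The Choi matrix $[c(u_i)c(u_j)^\dag]_{ij}$ of ${\rm d}\Gamma$ is positive
semi-definite, so $\A$ is completely positive. By~\eqref{eq:occupation} and
$q/(1-q)=e^{-\epsilon}$,
\begin{align*}
\langle b|\A(\sigma)|b\rangle
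&=\frac{(1-q)^{d-1}}{2}e^{-\epsilon\sum_jb_j}\sum_i\sigma_{ii}e^{\epsilon b_i}\\
&=\sum_i\frac{\sigma_{ii}}{2}\prod_{j\neq i}q^{b_j}(1-q)^{1-b_j}.
\end{align*}
This is the stated law, and summing over $b$ shows that $\A$ preserves the
trace. In an eigenbasis of a state $\sigma$, the operator
${\rm d}\Gamma(\sigma)$ is diagonal with entries
$\sum_i\sigma_{ii}b_i\in[0,1]$. Hence
$G\preceq\A(\sigma)\preceq e^\epsilon G$, which implies privacy.
\end{proof}

Measurements in different occupation bases are incompatible. However,
Lemma~\ref{lem:useful} in the appendix performs all of them jointly on $N$
outputs, at the price of some added noise. For a subspace $V$ of dimension
$w$, that lemma produces a random matrix $W$ on $V$. We define
\begin{align}\label{eq:estimator}
\hat\rho=\frac{2}{Nt}\big(W-(Nq+w)P_V\big).
\end{align}

\begin{lemma}\label{lem:variance}
For every input state $\sigma$ and every Hermitian $H$ supported on $V$, we
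have $\Ex\tr(H\hat\rho)=\tr(H\sigma)$ and
\begin{align*}
\Var\tr(H\hat\rho)\leq\frac{4\tr(\sigma H^2)+3s\|H\|_2^2}{N}
+\frac{4w\|H\|_2^2}{N^2t^2}.
\end{align*}
\end{lemma}

\begin{proof}
Use an eigenbasis of $H$ whose first $w$ vectors span $V$, with eigenvalues
$h_i$. For one output, put $T=\sum_jh_jb_j$. Given the index $i$ of
Lemma~\ref{lem:channel}, $T$ has mean $q\tr H+th_i/2$ and variance
$t^2(s\|H\|_2^2+h_i^2)/4$, because $q(1-q)=st^2/4=(1-t^2)/4$. Hence
\begin{align}
\Ex T&=q\tr H+\tfrac t2\tr(\sigma H),\nonumber\\
\Var T&\leq\tfrac{t^2}{4}\big(2\tr(\sigma H^2)+s\|H\|_2^2\big).\label{eq:single}
\end{align}
By Lemma~\ref{lem:useful} and the law of total variance,
$\Ex\tr(HW)=N\Ex T+w\tr H$ and
\begin{align*}
\Var\tr(HW)={}&N\Var T+\tfrac{Nt}{2}\tr(\sigma H^2)\\
&+(Nq+w)\|H\|_2^2.
\end{align*}
The first identity gives unbiasedness. Multiply the second by $4/(Nt)^2$.
Since $\tr(\sigma H^2)\leq\|H\|_2^2$ and $2(1-t)/t+4q/t^2=2s$, we have
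\begin{align*}
\tfrac2t\tr(\sigma H^2)+\tfrac{4q}{t^2}\|H\|_2^2
\leq2\tr(\sigma H^2)+2s\|H\|_2^2.
\end{align*}
Together with~\eqref{eq:single}, this gives the variance bound.
\end{proof}

\section{Parameter Estimation Sample Complexity}\label{sec:results}

\begin{definition}[Sample Complexity]
For $\alpha>0$, let $N_\alpha(\E)$ be the least $N$ for which a locally
unbiased estimator based on $\E(\rho_\lambda)^{\otimes N}$ satisfies
$\Ex\|\hat\lambda-\lambda_0\|_2^2\leq\alpha$ at $\lambda_0$. Let
$N_{\alpha,\epsilon}=\inf_{\E\in\LDP}N_\alpha(\E)$.
\end{definition}

The definition in~\cite{farokhi} is phrased with unbiased estimators. Its
upper bound relies on saturating the Cram\'er--Rao bound, which in general
is possible only in the local sense used here. Our lower bounds also apply
to unbiased estimators, since these are locally unbiased.

\begin{theorem}\label{thm:exact}
Let $p=1$. Suppose that $\rho$ and $X_1$ are supported on a
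two-dimensional subspace $V$, as is the case for every qubit model and
whenever $\rho$ is pure. Let $\omega$ and $\dot\omega$ be their Bloch
vectors on $V$. Then, for all $\epsilon,\alpha>0$,
\begin{align*}
N_{\alpha,\epsilon}=\left\lceil\frac{1}{\alpha J_\epsilon}\right\rceil,
\quad
J_\epsilon=t^2\|\dot\omega\|_2^2
+\frac{t^4\langle\omega,\dot\omega\rangle^2}{1-t^2\|\omega\|_2^2},
\end{align*}
and $J_\epsilon=\max_{\E\in\LDP}J_\E$. If $\rho$ is pure, then
$J_\epsilon=t^2J$.
\end{theorem}

\begin{proof}
Since $N_\alpha(\E)=\lceil1/(\alpha J_\E)\rceil$, it suffices to maximize
$J_\E$. The channel $\mathcal{D}$ of Lemma~\ref{lem:converse} multiplies
Bloch vectors by $t$. By~\eqref{eq:bloch}, the state $\mathcal{D}(\rho)$
with derivative $\mathcal{D}(X_1)$ has quantum Fisher information
$J_\epsilon$.

\textit{Proving the Lower Bound:} Let $\E\in\LDP$, and take a POVM whose
classical Fisher information is $J_\E$. By Lemma~\ref{lem:converse}(c), a
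POVM on $\mathcal{D}(\rho)$ has the same outcome probabilities and the same
derivatives. Thus $J_\E\leq J_\epsilon$.

\textit{Proving the Upper Bound:} Take
\begin{align*}
\E(\sigma)=\mathcal{D}\big(P_V\sigma P_V+\tr((I-P_V)\sigma)P_V/2\big).
\end{align*}
Every output lies between $qP_V$ and $(1-q)P_V=e^\epsilon qP_V$, so
$\E\in\LDP$. It agrees with $\mathcal{D}$ on $\rho$ and $X_1$, so
$J_\E=J_\epsilon$.
\end{proof}

Because $J_\epsilon\leq\|\dot\omega\|_2^2/s$, Theorem~\ref{thm:exact}
raises the lower bound in~\eqref{eq:old} by a factor of at least
$16e^\epsilon$. Up to rounding, the upper bound in~\eqref{eq:old} is exact
precisely when $\langle\omega,\dot\omega\rangle=0$, the case excluded
there.

For a general model and $a\in\{2,\infty\}$, define
\begin{align*}
C_a=\sum_{k=1}^p\min_{H_k}\big\{\tr(\rho H_k^2)+s\|H_k\|_a^2\big\},
\end{align*}
where $H_k$ ranges over Hermitian operators with
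$\tr(H_kX_l)=\delta_{kl}$ for all $l$. We call such $H_k$ \emph{feasible}.
Without the term containing $s$, the sum is the non-private value
$\tr J^{-1}$.

\begin{theorem}\label{thm:general}
For every model, all $d$ and $p$, and all $\epsilon,\alpha>0$,
\begin{align*}
\frac{C_\infty}{5\alpha}\leq N_{\alpha,\epsilon}\leq N_\alpha(\A)
\leq\left\lceil\frac{4C_2}{\alpha}+N_0\right\rceil,
\end{align*}
where $C_\infty\leq C_2\leq\min\{d,2r\}C_\infty$ and
\begin{align*}
N_0=\min\{d,r(p+1)\}\cdot\min\{2/\mu,\cosh^2(\epsilon/2)\}.
\end{align*}
If $p=1$, then also $N_{\alpha,\epsilon}\leq\lceil4C_\infty/\alpha\rceil$.
\end{theorem}

\begin{proof}
\textit{Proving the Lower Bound:} Let $\E\in\LDP$. We may assume that
$J_\E$ is invertible. Let $Y_k$ be the operator in~\eqref{eq:dual} for the
output model, with spectral decomposition $\sum_yg_yQ_y$. Then
$H_k=\E^\dag(Y_k)=\sum_yg_yM_y$ is feasible. With $\pi_y=\tr(\rho M_y)$, we
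have $\sum_yg_y\pi_y=0$ and $\sum_yg_y^2\pi_y=(J_\E^{-1})_{kk}$.

Expanding $\sum_y(g_yI-H_k)M_y(g_yI-H_k)\succeq0$ gives
$H_k^2\preceq\sum_yg_y^2M_y$, so $\tr(\rho H_k^2)\leq(J_\E^{-1})_{kk}$.
Next, let $\pi'$ be the outcome distribution of a pure input $v$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:converse}(b),
\begin{align*}
\langle v|H_k|v\rangle^2=\Big(\sum_yg_y(\pi_y'-\pi_y)\Big)^2
\leq\frac4s(J_\E^{-1})_{kk}.
\end{align*}
Hence $s\|H_k\|_\infty^2\leq4(J_\E^{-1})_{kk}$. Summing over $k$ gives
$C_\infty\leq5\tr J_\E^{-1}$, and the Cram\'er--Rao bound gives
$\tr J_\E^{-1}\leq\alpha N_\alpha(\E)$.

\textit{Comparing $C_2$ and $C_\infty$:} The inequalities
$C_\infty\leq C_2\leq dC_\infty$ follow from those between the norms. For
feasible $H$, let $H'=H-(I-\Pi)H(I-\Pi)$. It is feasible
by~\eqref{eq:kernel}. It satisfies $\tr(\rho H'^2)=\tr(\rho H^2)$,
$\|H'\|_2\leq\|H\|_2$, and
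\begin{align}\label{eq:trim}
\|H'\|_2^2\leq2\|H\Pi\|_2^2
\leq2\min\Big\{r\|H\|_\infty^2,\frac{\tr(\rho H^2)}{\mu}\Big\}.
\end{align}
This gives $C_2\leq2rC_\infty$.

\textit{Proving the Upper Bound:} Let $V$ support $\rho,X_1,\dots,X_p$ and
have dimension $w\leq\min\{d,r(p+1)\}$. Let $H_1,\dots,H_p$ attain $C_2$.
Replacing $H_k$ by $P_VH_kP_V$ preserves feasibility and increases neither
term of the objective. After the further replacement $H\mapsto H'$, we may
assume that $H_k$ is supported on $V$ and, by~\eqref{eq:trim}, that
$\tr(\rho H_k^2)\geq\mu\|H_k\|_2^2/2$. Therefore
\begin{align*}
t^2C_2&\geq(t^2\mu/2+1-t^2)\textstyle\sum_k\|H_k\|_2^2\\
&\geq\max\{\mu/2,1-t^2\}\textstyle\sum_k\|H_k\|_2^2.
\end{align*}
As $1-t^2=1/\cosh^2(\epsilon/2)$, we get
$wt^{-2}\sum_k\|H_k\|_2^2\leq N_0C_2$.

Set $\hat\lambda_k=\lambda_{0,k}+\tr(H_k(\hat\rho-\rho))$. By
Lemma~\ref{lem:variance} and feasibility, $\hat\lambda$ is locally
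unbiased. For $N>N_0$, the same lemma gives
\begin{align*}
\Ex\|\hat\lambda-\lambda_0\|_2^2
\leq\frac{4C_2}{N}\Big(1+\frac{N_0}{N}\Big)\leq\frac{4C_2}{N-N_0}.
\end{align*}

\textit{Proving the Upper Bound for $p=1$:} Let $H$ attain $C_\infty$.
Measure $H/\|H\|_\infty$ to obtain $h\in[-1,1]$. Put
$K=\lceil\epsilon\rceil\leq e^\epsilon$. Round $h$ randomly, without bias,
to an adjacent point $z$ of the grid $\{0\}\cup\{\pm2^{-j}:0\leq j<K\}$.
If $|h|$ lies between grid points $x$ and $2x$, then
$\Ex[z^2|h]=3x|h|-2x^2\leq9h^2/8$. If $|h|\leq2^{1-K}$, then
$\Ex[z^2|h]=2^{1-K}|h|\leq h^2+4^{-K}$. In both cases,
$\Ex[z^2|h]\leq9h^2/8+e^{-\epsilon}$.

Release $y=z$ with probability $e^\epsilon/(e^\epsilon+2K)$, and each other
grid point with probability $1/(e^\epsilon+2K)$. This channel is in $\LDP$.
With $\beta=(e^\epsilon-1)/(e^\epsilon+2K)$, we have $\Ex[y|z]=\beta z$.
The squares of the grid points sum to at most $8/3$, so
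\begin{align*}
\Ex[(y/\beta)^2|h]
&\leq\frac{9h^2/8+e^{-\epsilon}}{\beta}
+\frac{8(e^\epsilon+2K)}{3(e^\epsilon-1)^2}\\
&\leq\frac{27h^2}{8}\Big(1+\frac s4\Big)+\frac{3s}{4}+2s\leq4(h^2+s).
\end{align*}
Here we used $1/\beta\leq3e^\epsilon/(e^\epsilon-1)$,
$1/(e^\epsilon-1)\leq s/4$, and $h^2\leq1$. Thus
$\lambda_0+\|H\|_\infty y/\beta-\tr(\rho H)$ is locally unbiased with
variance at most $4C_\infty$. Averaging over the copies completes the
proof.
\end{proof}

Up to rounding, Theorem~\ref{thm:general} determines every scalar sample
complexity within a factor of $20$. For any $p$, it gives
\begin{align}\label{eq:ratio}
N_\alpha(\A)\leq20\min\{d,2r\}N_{\alpha,\epsilon}+\lceil N_0\rceil.
\end{align}
At bounded rank, one fixed channel therefore competes with every channel
designed with knowledge of the model and of $\lambda_0$. For pure states
the constants improve.

\begin{corollary}\label{cor:pure}
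If $\rho$ is pure, then, for all $d$, $p$, $\epsilon$, and $\alpha$,
\begin{align*}
\frac{\tr J^{-1}}{\alpha t^2}\leq N_{\alpha,\epsilon}\leq N_\alpha(\A)
\leq\left\lceil\frac{6\tr J^{-1}}{\alpha t^2}\right\rceil+3p.
\end{align*}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:exact}, applied to each line through $\lambda_0$, gives
$J_\E\preceq t^2J$ and hence the lower bound. For the upper bound, take
$L_l=2X_l$ and $H_k=Y_k$. Each $H_k$ has the form
$|\psi\rangle\langle\phi|+|\phi\rangle\langle\psi|$ with $\phi\perp\psi$,
so $\|H_k\|_2^2=2\tr(\rho H_k^2)=2(J^{-1})_{kk}$. Use the estimator from
the preceding proof with $w\leq p+1$. By Lemma~\ref{lem:variance}, its mean
squared error for $N>3p$ is at most
\begin{align*}
\Big(\frac{4+6s}{N}+\frac{8(p+1)}{N^2t^2}\Big)\tr J^{-1}
\leq\frac{6\tr J^{-1}}{t^2(N-3p)}.
\end{align*}
\end{proof}

\begin{remark}
For $p=1$, collective measurements are unnecessary: the single-copy
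statistic $T$ in~\eqref{eq:single} can be used directly. Taking
$H=X_1/\|X_1\|_2^2$ gives
$N_\alpha(\A)\leq\lceil(2+s)/(\alpha\|X_1\|_2^2)\rceil$. This removes the
factor $d$ from the qudit bound of~\cite{farokhi} while keeping the channel
independent of the model. For pure $\rho$, taking $H=Y_1$ gives
$J_{\A}\geq J_\epsilon/2$.
\end{remark}

The factor $r$ in~\eqref{eq:ratio} cannot be avoided by any channel that is
chosen before the model.

\begin{proposition}
Let $2\leq r\leq(d+1)/2$. For every $\E\in\LDP$, there are a scalar model
of rank $r$ and a channel $\E'\in\LDP$ such that $J_{\E'}>0$ and
$J_{\E'}\geq(r-1)J_\E/32$.
\end{proposition}

\begin{proof}
Put $\ell=r-1$ and $\theta=\min\{s,1/2\}$. Take orthonormal vectors
$e_0,\dots,e_\ell,f_1,\dots,f_\ell$. Let $\rho$ have eigenvalue $1-\theta$
on $e_0$ and $\theta/\ell$ on each of $e_1,\dots,e_\ell$. Put
$B_k=|e_k\rangle\langle f_k|+|f_k\rangle\langle e_k|$. For any choice of
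signs, $X_1=\sum_{k=1}^\ell\pm B_k$ is the derivative of a unitary rotation
of $\rho$.

In direction $B_k$, every POVM on $\E(\rho)$ has Fisher information at most
$\sum_y4|\langle f_k|\tilde M_y|e_k\rangle|^2/m_y\leq16/s$, by
Lemma~\ref{lem:converse}(a). The quantity $J_\E$ is a quadratic form in
$X_1$. Averaging over the signs therefore gives a choice with
$J_\E\leq16\ell/s$.

For this model, $H=X_1/(2\ell)$ is feasible, so
$C_\infty\leq(\theta+s)/(4\ell^2)\leq s/(2\ell^2)$. The scalar channel in
the proof of Theorem~\ref{thm:general} has
$J_{\E'}\geq1/(4C_\infty)\geq\ell^2/(2s)$.
\end{proof}

The last theorem drops both unbiasedness and the reference point
$\lambda_0$. It extends the non-private rate
$\Theta(rd/\delta^2)$~\cite{ow,haah,ssw} to every privacy budget.

\begin{theorem}\label{thm:tomo}
Let $1\leq r\leq d$, $\epsilon>0$, and $0<\delta\leq1/144$. Let $N^\star$
be the least $N$ for which some $\E\in\LDP$ and some estimator
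$\tilde\rho$ based on $\E(\rho)^{\otimes N}$ satisfy
$\mathbb{P}\{\|\tilde\rho-\rho\|_1\leq\delta\}\geq2/3$ for all states
$\rho$ of rank at most $r$. Then
\begin{align*}
N^\star=\Theta\left(\frac{rd(1+rs)}{\delta^2}\right),
\end{align*}
and $\A$ attains this order. A channel whose outputs all commute requires
$\Omega(r^2d^2s/\delta^2)$ copies.
\end{theorem}

\begin{proof}
\textit{Proving the Lower Bounds:} We use Assouad's
method~\cite{tsybakov}. Put $\ell=\min\{r,\lfloor d/2\rfloor\}\geq r/3$,
$n=d-\ell\geq d/2$, $\eta=72\delta\leq1/2$, and $a=\eta/\sqrt n$. Fix an
orthonormal basis $e_1,\dots,e_\ell,f_1,\dots,f_n$. For a uniformly random
$S\in\{\pm1\}^{n\times\ell}$, let
\begin{align*}
v_k=\sqrt{1-\eta^2}\,e_k+a\sum_jS_{jk}f_j,\quad
\rho_S=\frac1\ell\sum_k|v_k\rangle\langle v_k|.
\end{align*}
The block $[\langle f_j|\rho_S|e_k\rangle]$ equals
$a\sqrt{1-\eta^2}\,S/\ell$. Hence
$\|\rho_S-\rho_{S'}\|_1\geq a\|S-S'\|_1/(2\ell)$.

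Let $\hat S$ minimize $\|\tilde\rho-\rho_{\hat S}\|_1$, and let $D$ count
the entries in which $S$ and $\hat S$ differ. When the estimator succeeds,
$\|\rho_S-\rho_{\hat S}\|_1\leq2\delta$, and so
\begin{align*}
D=\tfrac12\tr\big(S^\top(S-\hat S)\big)\leq2\ell\delta\|S\|_\infty/a.
\end{align*}
A real standard Gaussian $n\times\ell$ matrix has expected operator norm at
most $\sqrt n+\sqrt\ell$~\cite[Thm.~7.3.1]{vershynin}. Conditioning on its
signs and applying Jensen's inequality gives
$\Ex\|S\|_\infty\leq\sqrt{\pi/2}\,(\sqrt n+\sqrt\ell)\leq3\sqrt n$. Thus
\begin{align}\label{eq:hamming}
\Ex D\leq n\ell(1/3+6\delta/\eta)=5n\ell/12.
\end{align}

Let $S^{jk}$ be $S$ with entry $(j,k)$ flipped. With the fidelity
$F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$, put
$\Delta_{jk}=1-F(\E(\rho_S),\E(\rho_{S^{jk}}))$. Let $\bar\Delta$ be its
average over $S$, $j$, and $k$. By the Fuchs--van de Graaf
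inequality~\cite{watrous}, the laws of $\hat S$ under $S$ and $S^{jk}$ are
within total variation distance
$\sqrt{1-(1-\Delta_{jk})^{2N}}\leq\sqrt{2N\Delta_{jk}}$. Pairing $S$ with
$S^{jk}$ for each entry and applying Jensen's inequality gives
$\Ex D\geq n\ell(1-\sqrt{2N\bar\Delta})/2$. With~\eqref{eq:hamming}, this
yields
\begin{align}\label{eq:assouad}
N\bar\Delta\geq1/72.
\end{align}

We bound $\Delta_{jk}$ in two ways. The purifications
$\ell^{-1/2}\sum_kv_k\otimes e_k$ for $S$ and $S^{jk}$ have overlap
$1-2a^2/\ell$. Monotonicity of fidelity gives
$\Delta_{jk}\leq2a^2/\ell$.

Next, the fidelity equals $\sum_y\sqrt{\pi_y\pi_y'}$ for the outcome
distributions of a suitable finite POVM~\cite{watrous}. The vector
$z_{jk}=v_k-aS_{jk}f_j$ has norm at most one and is orthogonal to $f_j$, and
\begin{align*}
\rho_S-\rho_{S^{jk}}=\frac{2aS_{jk}}{\ell}
\big(|f_j\rangle\langle z_{jk}|+|z_{jk}\rangle\langle f_j|\big).
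\end{align*}
Since $\pi_y,\pi_y'\geq m_y$, we obtain
\begin{align}\label{eq:edge}
\Delta_{jk}\leq\sum_y\frac{(\pi_y-\pi_y')^2}{8m_y}
\leq\frac{2a^2}{\ell^2}\sum_y
\frac{|\langle f_j|\tilde M_y|z_{jk}\rangle|^2}{m_y}.
\end{align}
By Lemma~\ref{lem:converse}(a), this is at most $8a^2/(\ell^2s)$. The two
bounds together give $\bar\Delta\leq10a^2/(\ell(1+\ell s))$.
Then~\eqref{eq:assouad} gives $N\geq n\ell(1+\ell s)/(720\eta^2)$.

If all outputs commute, measurement in their common eigenbasis attains
every fidelity. We can then sum~\eqref{eq:edge} over $j$ with a single
POVM, using
\begin{align*}
\sum_j|\langle f_j|\tilde M_y|z_{jk}\rangle|^2
\leq{}&2\langle v_k|\tilde M_y^2|v_k\rangle\\
&+2a^2\sum_j\langle f_j|\tilde M_y^2|f_j\rangle.
\end{align*}
Lemma~\ref{lem:converse}(a) and $na^2\leq1$ give
$\bar\Delta\leq32a^2/(n\ell^2s)$. Hence
$N\geq n^2\ell^2s/(2304\eta^2)$.

\textit{Proving the Upper Bound:} Use $\A$ and~\eqref{eq:estimator} with
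$V=\H$. Put $\Sigma=(Nt/2)\rho+(Nq+d)I$. For a unit vector $v$, let
$g=\langle v|W|v\rangle$, $\nu=\langle v|\Sigma|v\rangle$, and
$x=q+t\langle v|\rho|v\rangle/2$. By Lemmas~\ref{lem:channel}
and~\ref{lem:useful}, $g$ is a gamma variable whose shape is $d$ plus a
binomial$(N,x)$ variable. For $|\theta|\leq1/2$, the bound $1+z\leq e^z$
gives
\begin{align*}
\Ex e^{\theta g}=\Big(1+\frac{\theta}{1-\theta}\Big)^{d}
\Big(1+\frac{x\theta}{1-\theta}\Big)^N\leq e^{\nu\theta+2\nu\theta^2}.
\end{align*}
Fix $\kappa\in(0,1/2]$ and put $A=2\kappa\Sigma+(6d/\kappa)I$. Markov's
inequality with $\theta=\pm\kappa$ shows that
\begin{align*}
\mathbb{P}\{|\langle v|(W-\Sigma)|v\rangle|>\langle v|A|v\rangle\}
\leq2e^{-6d}.
\end{align*}
By homogeneity, this holds for every fixed vector $v$.

The unit sphere of $\H$ has a $1/4$-net with at most $9^{2d}$ points. The
norm of a Hermitian operator is at most twice the largest absolute value of
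its quadratic form on this net~\cite[Ch.~4]{vershynin}. Apply the last
display to $v=A^{-1/2}u$ for each net point $u$. With probability at least
$1-2(81e^{-6})^d>2/3$, we get $\pm(W-\Sigma)\preceq2A$. As
$\hat\rho-\rho=2(W-\Sigma)/(Nt)$, this implies
\begin{align}\label{eq:relative}
\pm(\hat\rho-\rho)\preceq4\kappa\rho+\xi I,\quad
\xi=\frac{8\kappa q}{t}+\frac{26d}{Nt\kappa}.
\end{align}

Output a state $\tilde\rho$ of rank at most $r$ that
satisfies~\eqref{eq:relative} in place of $\rho$, or a fixed state if there
is none. On the event~\eqref{eq:relative}, such a state exists and
$\rho-\tilde\rho\preceq4\kappa(\rho+\tilde\rho)+2\xi I$. The projector $P$
onto the positive eigenspace of $\rho-\tilde\rho$ has rank at most $r$,
because $\rho-\tilde\rho\preceq\rho$. Therefore
\begin{align*}
\|\rho-\tilde\rho\|_1&=2\tr\big(P(\rho-\tilde\rho)\big)\leq16\kappa+4r\xi\\
&=16\kappa\Big(1+\frac{2rq}{t}\Big)+\frac{104rd}{Nt\kappa}.
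\end{align*}
Choose $\kappa=\delta/(32(1+2rq/t))$, so that the first term is $\delta/2$.
We have
\begin{align*}
\frac{1+2rq/t}{t}=1+\frac{(1-t)(t+r)}{t^2}\leq1+rs.
\end{align*}
The second term is thus at most $\delta/2$ once
$N\geq6656\,rd(1+rs)/\delta^2$.
\end{proof}

\begin{remark}
For $\epsilon\leq1$, private tomography takes
$\Theta(d\epsilon^{-2}\delta^{-2})$ copies for pure states and
$\Theta(d^3\epsilon^{-2}\delta^{-2})$ copies for general states. Classical
outputs cost at least a further factor of order $d$. At the other extreme,
privacy costs only a constant factor exactly when $rs=\mathcal{O}(1)$. A
budget of $\epsilon=\log(1+r)$ is therefore enough, whatever the dimension.
\end{remark}

\section{Conclusions}\label{sec:conc}
The best-case sample complexity of scalar estimation under quantum local
differential privacy has a closed form for qubits and pure states, and it
is determined within a constant factor for all qudits. One fermionic
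channel extends constant-factor optimality to any number of parameters at
bounded rank, up to the additive term $N_0$. It also attains the optimal
order for tomography at every rank. Three questions remain. For $p\geq2$,
the bounds on $N_{\alpha,\epsilon}$ in Theorem~\ref{thm:general} can differ
by a factor of order $r$. The best constant in Corollary~\ref{cor:pure} is
not determined here. Finally, $\A$ outputs $d$ qubits, and we do not know
how small the output can be made without losing these rates.

\appendix
\section{Useful Lemma}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{lemma}}

\begin{lemma}\label{lem:useful}
Let $V\subseteq\H$ have dimension $w$. There is a POVM on
$\mathcal{K}^{\otimes N}$, with outcome a positive semi-definite operator
$W$ on $V$, that has the following property. Take any state on
$\mathcal{K}^{\otimes N}$ and any orthonormal basis of $\H$ whose first $w$
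vectors span $V$. Let $n_i$ be the sum of the $N$ bits $b_i$ that
measurement in the occupation basis would produce. Then
$(W_{11},\dots,W_{ww})$ has the law of variables that, given $(n_i)$, are
independent and gamma distributed with shapes $n_i+w$ and scale one. In
particular, their conditional means and variances equal $n_i+w$.
\end{lemma}

\begin{proof}
For an operator $Z$ on $V$, let
$R(Z)=\Gamma(Z\oplus I_{V^\perp})^{\otimes N}$. Let $\gamma$ be the
probability measure on complex $w\times w$ matrices with density
proportional to $e^{-\tr ZZ^\dag}$, and put
\begin{align*}
\Xi=\int R(Z)R(Z)^\dag\,\gamma({\rm d}Z).
\end{align*}
The integral is finite because $R$ is polynomial. It is positive definite
because $R(Z)$ is invertible almost everywhere. Measure the POVM
\begin{align*}
M({\rm d}Z)=\Xi^{-1/2}R(Z)R(Z)^\dag\,\Xi^{-1/2}\,\gamma({\rm d}Z),
\end{align*}
and report $W=ZZ^\dag$.

Unitary invariance of $\gamma$ shows that $\Xi$ commutes with $R(U)$ for
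every unitary $U$ on $V$. Fix a basis as in the statement. For diagonal
$B$, the commutator $[\Xi,R(B)]$ is a polynomial in the diagonal entries of
$B$. It vanishes when they all have modulus one, so it vanishes
identically.

Let $A={\rm diag}(a_1,\dots,a_w)\succeq0$ and $B=(I+A)^{-1/2}$. The
substitution $Z=BZ'$ turns $e^{-\tr AZZ^\dag}\gamma({\rm d}Z)$ into
$\det(I+A)^{-w}\gamma({\rm d}Z')$. Since $R(BZ')=R(B)R(Z')$ and $R(B)$
commutes with $\Xi$,
\begin{align*}
\int e^{-\tr AW}M({\rm d}Z)=\det(I+A)^{-w}R\big((I+A)^{-1}\big).
\end{align*}
The right-hand side is diagonal in the product occupation basis, with
entries $\prod_{i\leq w}(1+a_i)^{-(n_i+w)}$. Its expectation in the given
state is the joint Laplace transform of the stated mixture of gamma
distributions. The Laplace transform determines the law.
\end{proof}

\end{document}
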